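# LAGRANGE MULTIPLIERS AND DUALITY FOR PSEUDOCONVEX MULTIOBJECTIVE PROGRAMMING OVER CLOSED AND MIXED-INTEGER SETS

Claude

*Autonomous unpublished manuscript*

We study multiobjective programs with locally Lipschitz pseudoconvex data over a closed set $X\subset R^n$, assuming no constraint qualification. Let $e(X)$ be the largest number of vertices of a polytope that meets $X$ exactly in its vertices. If $e(X)$ is finite and the program is coercive, efficiency is equivalent to multiplier rules at no more than $e(X)$ points of $X$, on cones that cover $X$. This number is best possible. For convex $X$, one point suffices and coercivity is unnecessary, which corrects and strengthens a theorem of Zhou and Sun. For coercive programs with $p$ integer variables, $\ell$ continuous variables and $q$ objectives, it suffices to use $2^p$ points, each with $\ell+q$ functions and a cone defined lexicographically by $p$ linear forms. All three bounds are sharp when $p,\ell\geqslant1$. A mixed-type dual model is also given.

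## 1. Introduction

We are concerned with the nonsmooth multiobjective program

$$
\text{(MP)}\qquad \min\ f(x)=\big(f_1(x),\dots,f_q(x)\big)\quad\text{subject to}\quad g_j(x)\leqslant0\ \ (j\in J),\quad x\in X.
$$

Here $X\subset R^n$ is nonempty and closed, $J$ is finite, and all $f_i,g_j$ are locally Lipschitz and pseudoconvex on $R^n$. We call (MP) *coercive* if the largest of the numbers $f_i(x),g_j(x)$ tends to $+\infty$ as $\|x\|\to\infty$ in $X$. This is automatic for bounded $X$.

Ben-Israel, Ben-Tal and Zlobec [4] characterised optimality in scalar convex programming with no constraint qualification, by adding to the Lagrange equation the polar of a cone of directions of constancy. Ben-Israel and Mond [5] adapted the method to generalised convex functions, and Egudo, Weir and Mond [8] to several objectives. Nonsmooth versions are due to Nobakhtian [11] and to Zhou and Sun [12].

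The main result of [12], Theorem 3.3, asserts that an efficient solution satisfies such a rule with a positive multiplier for every objective. It has three limitations. The set $X$ does not enter the rule. The converse assumes regularity and pseudoconvexity of weighted sums of the data, strict for the constraints. Finally, the index set defining the cone is too small, so the necessary condition fails as printed (Example 4.6).

A separate line of work treats one convex objective over a nonconvex set. Baes, Oertel and Weismantel [2] obtained Kuhn–Tucker conditions at $2^p$ points for $X=\mathbb Z^p\times R^\ell$, under a mixed-integer Slater condition. Basu, Conforti, Cornuéjols, Weismantel and Weltge [3] treated a finite convex function over more general sets, under an attainment hypothesis, with the number of points bounded by the Helly number of $X$. Their certificates are maximal $X$-free polyhedra, for which see Averkov [1]. Such certificates cover $X$ by finitely many closed half-spaces containing no better point. Without a constraint qualification, covers of this kind need not exist (Theorem 5.3).

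Our aim is an exact multiplier rule that allows several objectives, degenerate pseudoconvex constraints and a nonconvex set $X$ together. Theorem 4.4 gives one for coercive programs with $e(X)<\infty$, and Theorem 4.7 shows that its number of points is optimal. The main tool is a covering theorem proved in Section 3. For coercive mixed-integer programs, Section 5 removes the Slater condition from [2] and determines the exact size of the rule. Section 6 treats duality.

## 2. Preliminary Notions and Results

Cones contain the origin, and $K^*=\{a\mid a^Td\geqslant0\ \forall d\in K\}$. We write $h^0(y,d)$ and $\partial h(y)$ for the Clarke directional derivative and subdifferential [6].

**Definition 2.1:** A locally Lipschitz function $h$ is *pseudoconvex* if $h(x)<h(y)$ implies $h^0(y,x-y)<0$. A set $\Omega$ *absorbs* a point $y$ if $\theta x+(1-\theta)y\in\Omega$ whenever $x\in\Omega$ and $0<\theta\leqslant1$. It absorbs a set if it absorbs each of its points.

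The regular pseudoconvex functions of [12] are pseudoconvex in this sense. We do not assume regularity.

Let $D_h^<(y)$ and $D_h^=(y)$ consist of the directions $d$ for which, respectively, $h(y+td)<h(y)$ and $h(y+td)=h(y)$ for all small $t>0$. The following facts are standard.

**Lemma 2.2.** *Let $h$ be pseudoconvex.*

(a) *For every $t$, the set $\{h\leqslant t\}$ is convex and is absorbed by $\{h<t\}$.*

(b) *If $\xi\in\partial h(y)$ and $h(x)\leqslant h(y)$, then $\xi^T(x-y)\leqslant0$. The inequality is strict if $h(x)<h(y)$.*

(c) *If $y$ minimises $h$, then $0\in\partial h(y)$. Otherwise $D_h^<(y)$ is nonempty, open and convex, and every $a$ with $a^Td\leqslant0$ on $D_h^<(y)$ is a nonnegative multiple of an element of $\partial h(y)$.*

**Proof:** If (a) fails, then $h$ attains its maximum over some segment $[x,y]$ at a point $z\in(x,y)$ with $h(z)>h(x)$. For $d=x-z$ we get
$$h^0(z,d)\geqslant\limsup_{t\downarrow0}\frac{h(z)-h(z-td)}{t}\geqslant0,$$
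contrary to pseudoconvexity.

The strict case of (b) is the definition. If $y$ is not a minimiser, the other case follows by a limit, since (a) gives $\{h\leqslant h(y)\}=\operatorname{cl}\{h<h(y)\}$. If $y$ is a minimiser, so is $x$. Then $\nabla h(y')^T(x-y')\leqslant0$ at every point $y'$ of differentiability, and the gradient formula [6, Theorem 2.5.1] gives (b).

The first statement in (c) is Fermat's rule. If $y$ is not a minimiser, then $D_h^<(y)=\{d\mid h^0(y,d)<0\}\neq\emptyset$, with closure $\{d\mid h^0(y,d)\leqslant0\}$. The compact convex set $\partial h(y)$ omits $0$, so it generates a closed cone. The bipolar theorem completes the proof. ∎

**Remark 2.3:** Lemmas 2.4, 4.2 and 4.3 and Theorems 4.4, 4.5 and 5.1 use only continuity, properties (a)–(c), and the fact that $\partial h(y)$ is nonempty and convex. They therefore hold for all continuous functions satisfying (a), that is, for continuous semistrictly quasiconvex functions, with the following choice of $\partial h(y)$. At a minimiser take $\{0\}$. Elsewhere take the Greenberg–Pierskalla set of all $\xi$ with $\xi^T(x-y)<0$ whenever $h(x)<h(y)$. The required properties hold because $\{h<h(y)\}$ is then open and convex, with closure $\{h\leqslant h(y)\}$.

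The next lemma is the separation argument of Dubovitskii and Milyutin.

**Lemma 2.4.** *Let $h_i$, $i\in L$, be a finite nonempty family of pseudoconvex functions, and let $K$ be a convex cone with $K\cap\bigcap_{i\in L}D^<_{h_i}(y)=\emptyset$. Then there are $u_i\geqslant0$, not all zero, and $\xi_i\in\partial h_i(y)$ such that $\sum_{i\in L}u_i\xi_i\in K^*$.*

**Proof:** If $y$ minimises some $h_i$, use that index alone, with $\xi_i=0$. Otherwise separate the open convex set $\prod_iD^<_{h_i}(y)$ from $\{(d,\dots,d)\mid d\in K\}$. We obtain vectors $a_i$, not all zero, with $\sum a_i\in K^*$ and $\sum a_i^Td_i\leqslant0$ for all $d_i\in D^<_{h_i}(y)$. The $d_i$ can be scaled independently, so Lemma 2.2(c) applies to each $a_i$. ∎

Put $Q=\{1,\dots,q\}$, regard $Q$ and $J$ as disjoint, and let $I=Q\cup J$. For a vector $v\in R^q$, write
$$h_i=f_i-v_i\ \ (i\in Q),\qquad h_j=g_j\ \ (j\in J),\qquad \phi=\max_{i\in I}h_i,$$
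$$C=\{x\in R^n\mid\phi(x)\leqslant0\},\qquad U=\{x\in C\mid h_i(x)<0\text{ for some }i\in Q\}.$$
By Lemma 2.2(a), $C$ and $U$ are convex and $U$ absorbs $C$. We call $v$ *nondominated* if $X\cap U=\emptyset$. A feasible point $x^*$ is *efficient* if $f(x^*)$ is nondominated.

**Definition 2.5:** A nonempty finite set $Y\subset X$ is *hollow* in $X$ if each of its points is a vertex of $\operatorname{conv}Y$ and $X\cap\operatorname{conv}Y=Y$. The supremum of the sizes of hollow sets is denoted by $e(X)$.

For discrete sets this quantity goes back to Hoffman [9]. A convex subset of $X$ contains at most one point of a hollow set, so a union of $k$ closed convex sets has $e(X)\leqslant k$. For example, the set of vectors with at most $r$ nonzero coordinates has $e(X)=\binom nr$, attained by the $0$–$1$ vectors with $r$ ones. Also $e(\mathbb Z^p\times R^\ell)=2^p$: the set $\{0,1\}^p\times\{0\}$ is hollow, and two points whose integer coordinates agree modulo $2$ have their midpoint in $X$.

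**Definition 2.6:** Write $a\succ0$ if $a\neq0$ and its first nonzero component is positive, and $a\succeq0$ if $a\succ0$ or $a=0$. A *lexicographic cone* in $R^n$ is a set $\{d\mid Ad\succeq0\}$, where $A$ has orthonormal rows. A matrix with no rows gives $R^n$.

Both a lexicographic cone and its complement are convex.

## 3. A Covering Theorem for Closed Sets

In this section we cover $X$ by at most $e(X)$ translated cones, on each of which a given function is minimised at the apex.

A convex set $V$ *blocks* a finite set $Y$ if it meets every segment joining two distinct points of $Y$. For $V$ disjoint from $X$, let $\chi(X,V)$ be the least number of convex sets disjoint from $V$ whose union contains $X$. Put $V[z]=\operatorname{conv}(V\cup\{z\})$. The first lemma is the familiar geometry of cap bodies.

**Lemma 3.1.** *Let the nonempty convex set $V$ meet $[z^s,z^t]$ for all distinct $s,t\in\{1,\dots,k\}$.*

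(a) $\operatorname{conv}(V\cup\{z^1,\dots,z^k\})=\bigcup_sV[z^s]$.

(b) *If $y^s\in V[z^s]\setminus V$ for each $s$, then $V$ meets $[y^s,y^t]$ for $s\neq t$.*

**Proof:** Given $s\neq t$, choose $w=\tau z^s+(1-\tau)z^t\in V$. If a convex combination gives positive weight to both $z^s$ and $z^t$, transfer weight from them to $w$ until one of the two weights vanishes. Repetition proves (a).

For (b), write $y^s=\theta_sz^s+(1-\theta_s)w^s$ with $w^s\in V$ and $\theta_s>0$. The convex combination of $y^s,y^t$ with weights proportional to $\tau/\theta_s$ and $(1-\tau)/\theta_t$ lies in $\operatorname{conv}\{w,w^s,w^t\}\subset V$. ∎

**Lemma 3.2.** *Let $X$ be nonempty and compact, let $G$ be a convex set disjoint from $X$, and let $V\subset G$ be compact and convex, possibly empty. If $k$ is an integer with $1\leqslant k\leqslant\chi(X,G)$, there is a $k$-point set $Y\subset X$ such that*
$$X\cap\operatorname{conv}(V\cup Y)=Y$$
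*and each point of $Y$ is extreme in $\operatorname{conv}(V\cup Y)$.*

**Proof:** If $G=\emptyset$, then $k=1$ and any point will do. Otherwise consider the nonempty compact convex sets $V'$ with $V\subset V'\subset G$. They form a directed family with union $G$.

We claim that one of them has $\chi(X,V')\geqslant k$. Suppose not. For each $V'$, consider the colourings in $\{1,\dots,k-1\}^X$ whose colour classes have convex hulls disjoint from $V'$. They form a nonempty set, which is closed in the product topology because a violation involves only finitely many points. By Tychonoff's theorem, one colouring works for all $V'$. This gives $\chi(X,G)<k$, a contradiction.

Enlarging $V$ strengthens the conclusion, so we may assume that $\chi(X,V)\geqslant k$ and $0\in V$. By Zorn's lemma, there is a maximal open convex set $M\supset V$ disjoint from $X$. Its gauge $\gamma$ is finite and sublinear, and $M=\{\gamma<1\}$.

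Let $\mathcal A$ be the set of gradients of $\gamma$ at its points of differentiability on $\{\gamma=1\}$. If $\mathcal A$ is finite, homogeneity and the density of points of differentiability give $\gamma(x)=\max_{a\in\mathcal A}a^Tx$ whenever $\gamma(x)>0$. The half-spaces $\{a^Tx\geqslant1\}$, $a\in\mathcal A$, then cover $X$ and miss $V$. Hence $|\mathcal A|\geqslant k$ in all cases.

Choose $b^1,\dots,b^k$ on $\{\gamma=1\}$ with distinct gradients. Then $\gamma(b^s+b^t)<2$ for $s\neq t$, since otherwise a subgradient at $b^s+b^t$ would be a subgradient at both $b^s$ and $b^t$. For small $\delta>0$, the points $z^s=(1+\delta)b^s$ therefore have all their pairwise midpoints in $M$.

The set $\bigcup_{0\leqslant\theta<1}\big(\theta z^s+(1-\theta)M\big)$ is open and convex, and contains both $M$ and $b^s\notin M$. By maximality it meets $X$. Thus $[z^s,w^s]$ meets $X$ for some $w^s\in M$. Let $W\subset M$ be the compact convex hull of $V$, the points $w^s$ and the midpoints above.

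Choose $y^s\in X\cap W[z^s]$ nearest to $W$. Every other point of $W[y^s]$ lies in $W[z^s]$ and is nearer to $W$, so
$$X\cap W[y^s]=\{y^s\}.$$
By Lemma 3.1(b), $W$ meets $[y^s,y^t]$ for $s\ne t$. In particular the $y^s$ are distinct. For $Y=\{y^1,\dots,y^k\}$, Lemma 3.1(a) gives $X\cap\operatorname{conv}(W\cup Y)=Y$. It also gives $y^s\notin\operatorname{conv}\big(W\cup(Y\setminus\{y^s\})\big)$, so each $y^s$ is extreme. ∎

Next we need a local form of lexicographic separation. For the usual form, see [10].

**Lemma 3.3.** *Let $\Omega$ and $F$ be disjoint convex sets. Let $T$ be a set that is disjoint from $\Omega$, is absorbed by $\Omega$, and meets $\operatorname{cl}F$. Then there are $y\in T$, a matrix $A$ with orthonormal rows and an open set $O\supset T$ such that*

(a) *$A(x-y)\succeq0$ on $F\cap O$;*

(b) *$A(x-y)\prec0$ on $\Omega$;*

(c) *$A(x-y)\preceq0$ for every $x$ absorbed by $\Omega$.*

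**Proof:** We use induction on the dimension of the ambient affine space. If $\Omega=\emptyset$, as must be the case in dimension $0$, take $A$ with no rows.

Otherwise choose a unit vector $a$ and a number $\tau$ with $a^Tx\leqslant\tau$ on $\Omega$ and $a^Tx\geqslant\tau$ on $F$. Every absorbed point lies in $\operatorname{cl}\Omega$, so it satisfies $a^Tx\leqslant\tau$. A point $y^0\in T\cap\operatorname{cl}F$ therefore lies in $L=\{a^Tx=\tau\}$.

Put $F'=F\cap L$ if $\operatorname{cl}(F\cap L)$ meets $T$, and $F'=\{y^0\}$ otherwise. Induction in $L$, applied to $\Omega\cap L$, $F'$ and $T\cap L$, gives $y$, $A'$ and a relatively open set $O'$. Form $A$ by placing $a^T$ above $A'$. Let $O$ be the complement of $L\setminus O'$ in the first case, and of $\operatorname{cl}(F\cap L)$ in the second.

Outside $L$, the first row gives (a)–(c). On $L$ they follow by induction, noting that $F\cap O\cap L=\emptyset$ in the second case. ∎

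We now prove the covering theorem. The idea of cutting at successive minimisers is taken from [3]. The new difficulties are that the strict sublevel sets need not be open and that the part of $X$ left by a cut need not be closed.

**Theorem 3.4.** *Let $X$ be nonempty and closed, with $e(X)<\infty$. Let $\psi:R^n\to R$ be such that, for every $t$, the set $\{\psi\leqslant t\}$ is convex, is absorbed by $\{\psi<t\}$, and has compact intersection with $X$. Then there are $k\leqslant e(X)$ points $y^s\in X$ and lexicographic cones $P_s$ such that*
$$X\subset\bigcup_{s=1}^k(y^s+P_s),\qquad \psi\geqslant\psi(y^s)\ \text{ on }y^s+P_s. \tag{3.1}$$
*Any minimiser of $\psi$ on $X$ may be taken as $y^1$.*

**Proof:** For a compact convex set $V$ disjoint from $X$, let $b(X,V)$ be the supremum of the sizes of finite subsets of $X$ blocked by a convex set that contains $V$ and misses $X$. Put $b(X)=b(X,\emptyset)$. If a convex set $N$ misses $X$ and blocks $Y\subset X$, then $\chi(X\cap\operatorname{conv}Y,N)\geqslant|Y|$. Lemma 3.2 therefore gives
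$$b(X)\leqslant e(X).$$

Let $\alpha=\min_X\psi$, let $T$ be the compact set of minimisers on $X$, and put $\Omega=\{\psi<\alpha\}$. Define
$$\beta(X)=\min\{b(X,V)\mid V\subset\Omega\text{ compact and convex}\}\leqslant b(X).$$
Keeping $\psi$ fixed, we prove (3.1) with at most $\beta(X)$ cones for every nonempty closed $X$ that has $b(X)<\infty$ and satisfies the compactness hypothesis. The proof is by induction on $\beta(X)$. Fix $V$ attaining the minimum.

*Step 1: covering a neighbourhood of $T$.* Let $k_0\geqslant1$ be the least number of convex sets $F_s$, disjoint from $\Omega$, that cover a neighbourhood of $T$ in $X$. It is finite. Indeed, a hollow set $Y$ is blocked by $(\operatorname{conv}Y)\setminus Y$, so Lemma 3.2, applied to the intersection of $X$ with a large closed ball, gives $k_0\leqslant b(X)$.

By minimality, each $\operatorname{cl}F_s$ meets $T$. Lemma 3.3 gives points $y^s\in T$ and cones $P_s=\{d\mid A_sd\succeq0\}$ whose translates $y^s+P_s$ miss $\Omega$ and cover a neighbourhood of $T$ in $X$. By parts (b) and (c) of that lemma, the convex set
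$$G=R^n\setminus\bigcup_{s=1}^{k_0}(y^s+P_s)$$
contains $\Omega$ and absorbs $T$.

A prescribed point $x^*\in T$ lies in some $y^s+P_s$. Part (c) then forces $A_s(x^*-y^s)=0$, so $x^*$ can replace $y^s$ without changing this set.

*Step 2: the remainder.* Put $X_1=\operatorname{cl}(X\cap G)$, a closed subset of $X\setminus T$. We first record a perturbation fact.

> (∗) If $V_1$ is compact, convex and disjoint from $X_1$, and $k_1\leqslant b(X_1,V_1)$ is a positive integer, then some compact convex set $B$ misses $X_1$, contains $V_1$ in its interior, and blocks a $k_1$-point set $Y_1\subset X\cap G$.

To see this, start with $k_1$ points of $X_1$ blocked by a convex set that contains $V_1$ and misses $X_1$. The convex hull of $V_1$ and one blocking point for each pair is compact and misses $X_1$. Let $B$ be its closed $\delta$-neighbourhood, with $\delta$ small, and move each of the $k_1$ points by less than $\delta$ into $X\cap G$.

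In (∗), the set $B\cap G$ misses $X$ and blocks $Y_1$. Hence $b(X_1)\leqslant b(X)<\infty$.

Now take $V_1=\operatorname{conv}(V\cup T)\subset\{\psi\leqslant\alpha\}$. If $X_1\neq\emptyset$, then $\min_{X_1}\psi>\alpha$, so (∗) applies with $k_1=\beta(X_1)$. If $X_1=\emptyset$, put $k_1=0$ and $Y_1=\emptyset$, and let $B$ be a closed ball containing $V_1$ in its interior.

*Step 3: proof that $k_0+k_1\leqslant\beta(X)$.* Put $V_0=\operatorname{conv}(V\cup Y_1)\subset G$ and $\Pi=\operatorname{conv}(V_0\cup T)$. Repeated absorption gives $\Pi\subset G\cup\operatorname{conv}T$. Since $X\cap\operatorname{conv}T=T$ and $X\cap G\cap B=\emptyset$, we have
$$X\cap\Pi\cap B=T.$$
Let $\Pi_\eta$ be the closed $\eta$-neighbourhood of $\Pi$. The compact sets $X\cap\Pi_\eta\cap B$ decrease to $T\subset\operatorname{int}B$ as $\eta\downarrow0$. Fix $\eta>0$ such that
$$X_0:=X\cap\Pi_\eta\cap B\subset\operatorname{int}B.$$

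The set $X_0$ is a neighbourhood of $T$ in $X$ and misses $G\supset\Omega$. Thus $\chi(X_0,G)\geqslant k_0$. By Lemma 3.2, there is a $k_0$-point set $Y_0\subset X_0$ such that $\operatorname{conv}(V_0\cup Y_0)\setminus Y_0$ is convex and misses $X_0$. The convex set
$$N=B\cap\big(\operatorname{conv}(V_0\cup Y_0)\setminus Y_0\big)$$
contains $V$. It lies in $\Pi_\eta\cap B$, so it misses $X$.

Moreover, $N$ blocks the disjoint union $Y_0\cup Y_1$. A segment joining two points of $Y_1$ lies in $V_0$ and meets $B$, so it meets $N$. Any other segment has an endpoint $y\in Y_0\subset\operatorname{int}B$, and its points near $y$, other than $y$, lie in $N$. Hence
$$k_0+k_1\leqslant b(X,V)=\beta(X).$$

If $X_1=\emptyset$, Step 1 already gives the cover. Otherwise $\beta(X_1)=k_1<\beta(X)$, and induction covers $X_1$ by at most $k_1$ cones as in (3.1). Together with those of Step 1, they cover $X$. ∎

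## 4. Necessary and Sufficient Optimality Conditions

In this section we formulate the multiplier rule and prove the main theorem. Fix $v\in R^q$. For $y\in C$, a convex cone $P$ and $r\in Q$, put
$$C^r=\{x\in y+P\mid h_i(x)\leqslant0\ \ \forall i\in I\setminus\{r\}\},$$
$$E^r=\{i\in I\setminus\{r\}\mid h_i=0\text{ on }C^r\},\qquad E(y,P)=\bigcup_{r\in Q}E^r.$$
For $y\notin C$, put $E(y,P)=\emptyset$. Write $D_E^=(y)=\bigcap_{i\in E}D^=_{h_i}(y)$, with $D^=_\emptyset(y)=R^n$.

**Definition 4.1:** The pair $(y,P)$ satisfies the *multiplier rule* if there are $u_i\geqslant0$, $i\in I$, such that
$$0\in\sum_{i\in I}u_i\partial h_i(y)-\big[P\cap D^=_{E(y,P)}(y)\big]^*, \tag{4.1}$$
$$u_ih_i(y)\geqslant0\quad\forall i\in I, \tag{4.2}$$
$$\text{either }\ u_i>0\ \ \forall i\in Q,\quad\text{or }\ \sum_{i\in I}u_ih_i(y)>0. \tag{4.3}$$

For $y\in C$, these conditions require complementary slackness and positive multipliers for all objectives. The rule depends only on $v$, $P$ and the functions near $y$. Indeed, by Lemma 2.2(a), if $h_i$ is negative somewhere on $C^r$, it is negative at points of $C^r$ arbitrarily near $y$.

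**Lemma 4.2.** *If $(y,P)$ satisfies the multiplier rule, then $(y+P)\cap U=\emptyset$.*

**Proof:** Suppose that $x\in(y+P)\cap U$, and put $d=x-y$. If $y\in C$, then $[y,x]\subset C^r$ for every $r$. If $y\notin C$, then $E(y,P)=\emptyset$. In both cases $d\in P\cap D^=_{E(y,P)}(y)$, so (4.1) gives $\xi_i\in\partial h_i(y)$ with
$$\sum_{i\in I}u_i\xi_i^Td\geqslant0. \tag{4.4}$$
Whenever $u_i>0$, we have $h_i(x)\leqslant0\leqslant h_i(y)$. By (4.3), $h_i(x)<h_i(y)$ for at least one such $i$. Lemma 2.2(b) now contradicts (4.4). ∎

The next proof follows [4] for each scalar subproblem and then sums over the objectives, as in [8, 12].

**Lemma 4.3.** *Let $P$ be a convex cone.*

(a) *If $y\in C$ and $(y+P)\cap U=\emptyset$, then $(y,P)$ satisfies the multiplier rule.*

(b) *If $\emptyset\neq I'\subset I$ and $\max_{i\in I'}h_i$ attains a positive minimum over $y+P$ at $y$, then $(y,P)$ satisfies the rule with $u_i=0$ outside $I'$.*

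**Proof:** For (b), apply Lemma 2.4 with $K=P$ and with $L$ the set of indices in $I'$ attaining the maximum at $y$.

For (a), note that $h_i(y)=0$ for all $i\in Q$. Fix $r\in Q$. Let $K$ be the convex cone generated by
$$\{x-y\mid x\in y+P,\ h_i(x)\leqslant0\ \forall i\in E^r\}.$$
It contains $P\cap D^=_{E(y,P)}(y)$. Put $L=\{i\in I\setminus(E^r\cup\{r\})\mid h_i(y)=0\}$.

If some $d\in K$ belonged to $D^<_{h_i}(y)$ for all $i\in L\cup\{r\}$, then $y+td\in(y+P)\cap U$ for small $t>0$. Lemma 2.4 therefore gives $u_i^r\geqslant0$, not all zero, and $\xi_i^r\in\partial h_i(y)$ with
$$\sum_{i\in L\cup\{r\}}u_i^r\xi_i^r\in K^*\subset\big[P\cap D^=_{E(y,P)}(y)\big]^*. \tag{4.5}$$

Suppose that $u_r^r=0$, so that $L\neq\emptyset$. For each $i\in L$, choose a point of $C^r$ at which $h_i<0$. By Lemma 2.2(a), the barycentre $\hat x$ of these points satisfies $h_i(\hat x)<0$ for all $i\in L$. Also $\hat x-y\in K$. By Lemma 2.2(b), the sum in (4.5) has a negative inner product with $\hat x-y$, which is impossible. Hence $u_r^r>0$.

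Now add (4.5) over $r\in Q$ and use the convexity of each $\partial h_i(y)$. ∎

We can now state the main result.

**Theorem 4.4.** *Let $X$ be closed with $e(X)<\infty$, let all $f_i,g_j$ be pseudoconvex, and let (MP) be coercive. A vector $v$ is nondominated if and only if there are $k\leqslant e(X)$ points $y^s\in X$ and lexicographic cones $P_s$ such that each $(y^s,P_s)$ satisfies the multiplier rule and*
$$X\subset\bigcup_{s=1}^k(y^s+P_s). \tag{4.6}$$
*In particular, a feasible point $x^*$ is efficient if and only if this holds for $v=f(x^*)$. In that case one may take $y^1=x^*$.*

**Proof:** Sufficiency follows from Lemma 4.2.

Conversely, let $X\cap U=\emptyset$. Define $\psi=-1$ on $U$ and $\psi=\phi$ elsewhere. Then $\psi=0$ on $C\setminus U$ and $\psi>0$ outside $C$. The convexity and absorption hypotheses of Theorem 3.4 hold for $t\leqslant0$ because $U$ and $C$ are convex and $U$ absorbs $C$. For $t>0$ they follow by applying Lemma 2.2(a) to each $h_i$. On $X$ we have $\psi=\phi\geqslant0$, so coercivity gives the compactness hypothesis.

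Take the cover (3.1). If $\psi(y^s)=0$, Lemma 4.3(a) applies to $(y^s,P_s)$. If $\psi(y^s)>0$, Lemma 4.3(b) applies with $I'=I$. Finally, if $v=f(x^*)$ with $x^*$ feasible, then $\psi(x^*)=0$, so $x^*$ may be taken as $y^1$. ∎

When $X$ is convex, coercivity is unnecessary.

**Theorem 4.5.** *Let $X$ be convex, let all $f_i,g_j$ be pseudoconvex, and let $x^*$ be feasible. Put $v=f(x^*)$, $P=\operatorname{cone}(X-x^*)$ and $E=E(x^*,P)$. Then $x^*$ is efficient if and only if there are $\lambda_i>0$ with $\sum_{i\in Q}\lambda_i=1$, and $\mu_j\geqslant0$ with $\mu_jg_j(x^*)=0$, such that*
$$0\in\sum_{i\in Q}\lambda_i\partial f_i(x^*)+\sum_{j\in J}\mu_j\partial g_j(x^*)-\big[P\cap D_E^=(x^*)\big]^*. \tag{4.7}$$

**Proof:** We have $X\subset x^*+P$. If $x\in(x^*+P)\cap U$, the points of $(x^*,x]$ near $x^*$ lie in $X\cap U$. Thus $x^*$ is efficient exactly when $(x^*+P)\cap U=\emptyset$. Apply Lemmas 4.2 and 4.3(a), and rescale. ∎

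For $X=R^n$, this is a corrected form of [12, Theorem 3.3], with no regularity assumption and no assumption on weighted sums. In [12], $E$ is replaced by a subset $Q^=(x^*)\cup J^=$. There $J^=$ indexes the constraints that vanish on the feasible set, and $Q^=(x^*)$ is obtained by forming $E$ from the objectives alone. That subset is too small.

**Example 4.6:** Let $X=R^2$, $f(x)=(x_1,x_2)$, $g(x)=x_1^2+x_2^2-1$ and $x^*=(-1,0)$. This point is efficient, being the only feasible minimiser of $f_1$. Both $Q^=(x^*)$ and $J^=$ are empty, so the condition of [12] reads
$$(\lambda_1-2\mu,\ \lambda_2)=(0,0),$$
which is impossible with $\lambda_2>0$. In our rule, $C^2=\{x^*\}$, so $E$ contains the index of $g$. Hence $D_E^=(x^*)=\{0\}$ and (4.7) holds.

The number of points in Theorem 4.4 cannot be reduced, even by a local test of a different form.

**Theorem 4.7.** *Let $X$ be closed, and let $k$ be an integer with $2\leqslant k\leqslant e(X)$. There is a coercive program on $X$ with one convex objective $f$, one convex constraint and an optimal solution $x^*$ such that:*

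(a) *every cover (4.6) by pairs satisfying the multiplier rule for $v=f(x^*)$ has at least $k$ members;*

(b) *for every set $F\subset R^n$ with fewer than $k$ points, some convex function agrees with $f$ near $F$ and is not minimised over the feasible set at $x^*$.*

**Proof:** Let $Y=\{z^1,\dots,z^k\}$ be hollow in $X$. Since each $z^s$ is a vertex, there is a vector $a_s$ such that
$$\rho_s(x)=a_s^T(x-z^s)+\|x-z^s\|^2$$
is negative on $Y\setminus\{z^s\}$. Take $f=\max_s\rho_s$, $g=\operatorname{dist}(\cdot,\operatorname{conv}Y)$ and $x^*=z^1$. The feasible set is $Y$, and $f=0$ on it. Since $f$ is strictly convex, $U$ blocks $Y$. Lemma 4.2 now gives (a).

For (b), choose $z^s\notin F$. On a small closed ball about $z^s$ that contains no other point of $F\cup Y$, we have $f=\rho_s$. Let $\omega\geqslant0$ be smooth and supported inside this ball, with $\omega(z^s)=1$. Both $f\pm\delta\omega$ are convex for small $\delta>0$. Use the plus sign if $s=1$ and the minus sign otherwise. ∎

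**Remark 4.8:** Coercivity cannot simply be omitted from Theorem 4.4. Take $X=\mathbb Z\times R$, $f(z,w)=z$, $g(z,w)=\exp(w)-z$ and the optimal value $v=1$. Let $(y,P)$ satisfy the rule.

- If $y\in C$, its first coordinate is $1$, and the midpoint of $y$ and $(0,w)$ lies in $U$ for all sufficiently negative $w$.
- If $y\notin C$, then (4.1) confines $y+P$ either to $\{z\geqslant1\}$ or to a half-plane $\{az+bw\geqslant c\}$ with $b>0$.

In both cases $y+P$ omits $(0,w)$ for all sufficiently negative $w$, so no finite cover exists. For a noncoercive program with $e(X)<\infty$, Theorem 4.4 still applies to each nonempty intersection $X\cap B$ with a closed ball, and $e(X\cap B)\leqslant e(X)$.

## 5. Optimality Conditions for Mixed-Integer Programs

In this section $X=\mathbb Z^p\times R^\ell$, $x=(z,w)$ and $\pi(x)=z$. We show that the cones need involve only the integer variables, and that few functions are needed at each point.

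As in [2], we use Doignon's theorem [7]: if a finite family of convex sets in $R^p$ has no common point in $\mathbb Z^p$, then some subfamily of at most $2^p$ members has none.

**Theorem 5.1.** *Let (MP) be coercive with pseudoconvex data, let $x^*$ be feasible, and put $v=f(x^*)$. Then $x^*$ is efficient if and only if there are $k\leqslant2^p$ points $y^s=(z^s,w^s)\in X$, with $y^1=x^*$, and lexicographic cones $P_s\subset R^p$ such that*
$$\mathbb Z^p\subset\bigcup_{s=1}^k(z^s+P_s)$$
*and, for each $s$, one of the following holds:*

(a) *$y^s\in C$, and $(y^s,P_s\times R^\ell)$ satisfies the multiplier rule for a program obtained by keeping at most $\ell$ of the constraints;*

(b) *$y^s\notin C$, and $(y^s,P_s\times R^\ell)$ satisfies the rule with at most $\ell+1$ nonzero multipliers.*

**Proof:** Deleting constraints enlarges $U$, so sufficiency follows from Lemma 4.2.

Let $x^*=(z^*,w^*)$ be efficient. For $z\in\mathbb Z^p$, let $y(z)$ minimise $\phi$ on the fibre $\{z\}\times R^\ell$, and put $\sigma(z)=\phi(y(z))\geqslant0$. We define a convex set $W_z\subset R^n$ that misses this fibre.

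If $\sigma(z)>0$, the convex sets $\{h_i<\sigma(z)\}$, $i\in I$, have no common point in the fibre. By Helly's theorem, some subfamily of at most $\ell+1$ members has none. Let $W_z$ be its intersection.

If $\sigma(z)=0$, apply Helly's theorem instead to the convex set
$$\{x\mid f_i(x)\leqslant v_i\ \forall i\in Q,\ f(x)\neq v\}$$
together with the sets $\{g_j\leqslant0\}$. The resulting subfamily must include the first set, since all the others contain $y(z)$. Its intersection $W_z$ is therefore the set $U$ of a program with at most $\ell$ constraints.

In both cases $W_z$ absorbs $y(z)$. Lemma 3.3, with $\Omega=\pi(W_z)$ and $F=T=\{z\}$, gives a lexicographic cone $P_z$ such that $z+P_z$ misses $\pi(W_z)$. By Lemma 4.3, the pair $(y(z),P_z\times R^\ell)$ satisfies (a) or (b). Moreover,
$$\sigma(z')\geqslant\sigma(z)\quad\text{for }z'\in\mathbb Z^p\cap(z+P_z), \tag{5.1}$$
because $\sigma(z')<\sigma(z)$ would imply $y(z')\in W_z$.

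By coercivity, each set $\{\sigma\leqslant t\}$ is finite. Go through the values $t$ of $\sigma$ in increasing order. At each value, select an inclusion-minimal family of sets $z+P_z$, with $\sigma(z)=t$, covering those lattice points of value $t$ that are not yet covered. By minimality and (5.1), each selected set contains a lattice point of its own value that lies in no other selected set.

For the sets selected up to the value $t$, consider the convex sets
$$\pi(\{\phi\leqslant t\})\setminus(z+P_z).$$
They have no common lattice point, but every proper subfamily has one. By Doignon's theorem, there are at most $2^p$ of them. Hence at most $2^p$ sets are ever selected, and they cover $\mathbb Z^p$.

Finally, $z^*$ lies in a selected set $z+P_z$, and $\sigma(z)=0$ by (5.1). Since $W_z$ absorbs $x^*$, Lemma 3.3(c) gives $z^*+P_z=z+P_z$. Lemma 4.3(a) then allows us to replace $y(z)$ by $x^*$. ∎

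Suppose that $q=1$ and that each fibre containing a feasible point contains a point where all $g_j<0$. Then every set $E$ in Theorem 5.1 is empty. The vectors $a^s=\sum_iu_i^s\xi_i^s$ have zero $w$-components, and the polyhedron $\{x\mid(a^s)^T(x-y^s)<0\ \forall s\}$ misses $X$. This is a certificate of the type in [2].

Theorem 5.1 examines at most $\ell+q$ functions near each of at most $2^p$ points. No local test can do with less.

**Theorem 5.2.** *Let $p,q\geqslant1$ and $\ell\geqslant0$. There is a coercive convex quadratic program with an efficient solution $x^*$ having the following property. Given fewer than $2^p(\ell+q)$ pairs $(i,y)\in I\times R^n$, there is a convex program whose function with index $i$ agrees with the original one near $y$ for every given pair, and for which $x^*$ is feasible but not efficient.*

**Proof:** Put $\rho(z,w)=\sum_{t=1}^pz_t(z_t-1)+\|w\|^2$, which is nonnegative on $X$. Take
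$$f_i=\rho+\sum_{j=1}^{\ell}w_j\quad(i\in Q),\qquad g_j=\rho-w_j\quad(j=1,\dots,\ell).$$
All objectives are nonnegative on the feasible set, so $x^*=0$ is efficient.

For some $c\in\{0,1\}^p$, one of the $\ell+q$ functions is not paired with $(c,0)$. As in Theorem 4.7, we can raise or lower that function slightly near $(c,0)$, keeping it convex. We can leave it unchanged near its given points and near all $(c',0)$ with $c'\in\{0,1\}^p\setminus\{c\}$.

If the function is an objective and $c\neq0$, lower it. Then $(c,0)$ dominates $x^*$. If it is an objective and $c=0$, raise it. Then every other $(c',0)$ dominates $x^*$.

If the function is $g_j$, lower it. Put $w_j=-\ell t$ and $w_{j'}=t$ for $j'\neq j$. For small $t>0$, the point $(c,w)$ is feasible, and each objective there equals $-t+O(t^2)<0$. ∎

The next theorem gives the exact cost of dropping the Slater condition: each cone may need $p$ linear forms in place of one.

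**Theorem 5.3.** *Let $p,\ell,q\geqslant1$. There is a coercive convex program with one constraint and an efficient solution for which every cover in Theorem 5.1 consists of $2^p$ cones, each defined by $p$ rows. If $p\geqslant2$, no finite family of closed half-spaces disjoint from $U$ covers $X$.*

**Proof:** For $c\in\{0,1\}^p$, choose an orthogonal matrix $A_c$ with rows $a_c^1,\dots,a_c^p$, where $a_c^1$ points from $c$ to the centre of the cube. Let $B_{c,j}$ be the closed ball of radius $\delta$ and centre $c+\delta a_c^j$ in the flat $c+\operatorname{span}\{a_c^j,\dots,a_c^p\}$.

We have $(a_c^1)^T(c'-c)>0$ for every other vertex $c'$. Hence, for sufficiently small $\delta\in(0,1/2)$, the relation $A_c(z-c)\succeq0$ holds on all the balls, and is strict at all their centres.

Put $\bar w=(1,0,\dots,0)\in R^\ell$. Let $K$ be the convex hull of all the sets $B_{c,j}\times\{0\}$ and all the points $(c+\delta a_c^j,\bar w)$. Take $f_i=-w_1$, $g=\operatorname{dist}(\cdot,K)$ and $x^*=0$. Then $U=K\cap\{w_1>0\}$, and $A_c(z-c)\succ0$ on $\pi(U)$ for every $c$. The only lattice points of $\pi(K)$ are the vertices of the cube, so $x^*$ is efficient.

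The set $\pi(U)$ contains the relative interior of each $B_{c,j}$. Consequently $A_cd\succ0$ implies $c+td\in\pi(U)$ for small $t>0$. Thus $\pi(U)$ blocks $\{0,1\}^p$ and meets every line through a vertex. In a cover from Theorem 5.1, different vertices must therefore lie in different cones, and the matrices of these cones have trivial kernels.

Finally, suppose that finitely many closed half-spaces disjoint from $U$ cover $X$. One of them contains $(0,t\bar w)$ for a sequence $t\downarrow0$, and hence contains $0\in\operatorname{cl}U$. It has the form $\{a^Tz+b^Tw\geqslant0\}$ with $b_1\geqslant0$. Then $a^Tz<0$ on $\pi(U)$. For $p\geqslant2$ this is impossible, since a line through $0$ orthogonal to $a$ meets $\pi(U)$. ∎

## 6. A Mixed-Type Dual Model

We return to a closed set $X$ with $e(X)<\infty$. Following the splitting device of [12], let $I_1\subset I$ be any set of indices whose functions are convex, and put $I_2=I\setminus I_1$. Recall that $h_i$ and $E(y,P)$ depend on $v$. The dual problem is

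$$\text{(XD)}\qquad\max\ v$$

subject to the existence of $k\leqslant e(X)$ triples $(y^s,P_s,u^s)$, with $y^s\in X$, $P_s$ a lexicographic cone and $u^s\geqslant0$, such that (4.6) holds and each triple satisfies (4.1), (4.3) and
$$\sum_{i\in I_1}u_i^sh_i(y^s)\geqslant0,\qquad u_i^sh_i(y^s)\geqslant0\quad(i\in I_2). \tag{6.1}$$
The choice $I_1=\emptyset$ gives a dual of Mond–Weir type, and $I_1=I$ gives one of Wolfe type.

**Theorem 6.1.** (Weak duality) *Every vector $v$ feasible for (XD) is nondominated.*

**Proof:** Suppose that $x\in X\cap U$. Choose a triple $(y,P,u)$ with $d=x-y\in P$. As in Lemma 4.2, inequality (4.4) holds. By convexity and (6.1),
$$\sum_{i\in I_1}u_i\xi_i^Td\leqslant\sum_{i\in I_1}u_ih_i(x)-\sum_{i\in I_1}u_ih_i(y)\leqslant0.$$
By Lemma 2.2(b), $u_i\xi_i^Td\leqslant0$ for each $i\in I_2$.

If one of the quantities in (6.1) is positive, the corresponding contribution to (4.4) is negative. Otherwise (4.3) makes every objective multiplier positive, and the contribution containing an index $i\in Q$ with $h_i(x)<0$ is negative. Both cases contradict (4.4). ∎

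**Theorem 6.2.** (Strong and converse duality) *If (MP) is coercive, the efficient objective values of (XD) are exactly the vectors $f(x^*)$ with $x^*$ efficient for (MP).*

**Proof:** By Theorems 4.4 and 6.1, the feasible vectors of (XD) are exactly the nondominated vectors.

If $x^*$ is efficient, then $f(x^*)$ is nondominated. Every different vector that is componentwise at least $f(x^*)$ is dominated by it. Hence $f(x^*)$ is efficient for (XD).

Conversely, let $v$ be efficient for (XD), and let $x^*$ minimise $\phi$ on $X$. If $\phi(x^*)>0$, then $v+\varepsilon(1,\dots,1)$ is nondominated for small $\varepsilon>0$, a contradiction. Thus $x^*\in C\setminus U$. It follows that $x^*$ is feasible, $f(x^*)=v$, and $x^*$ is efficient. ∎

## 7. Conclusion

Once its index set is corrected, the multiplier rule of Zhou and Sun characterises efficiency over a convex set under pseudoconvexity of the individual functions alone. For coercive programs it extends, still with no constraint qualification, to every closed set with $e(X)<\infty$, and the worst-case number of points required is exactly $e(X)$. For coercive programs on $\mathbb Z^p\times R^\ell$ with $p,\ell\geqslant1$, the exact worst-case sizes are $2^p$ points, $2^p(\ell+q)$ function–point pairs and $p\,2^p$ linear forms.
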